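# A Monotonicity Proof of the Continuity Bound for POMDPs with Preconditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of Bonet's bound on the modulus of continuity of the optimal cost function of a discounted POMDP whose controls have preconditions. The proof rests on one qualitative fact: when all costs have the same sign, the optimal cost is monotone in probability mass. Comparing two beliefs with their overlap then gives the theorem in one line. The resulting bound is Lipschitz rather than Hölder, and its constant is the best possible.

## 1. Introduction

An agent that cannot see the state of the system it controls must plan over probability distributions, or *beliefs*. Partially Observable Markov Decision Processes (POMDPs) are the standard model for this task. Since there is a continuum of beliefs, many algorithms store the optimal cost $J^*$ only on a finite grid. Their guarantees depend on how much $J^*$ can differ between nearby beliefs.

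When controls have preconditions, $J^*$ may jump as the probability of a state reaches zero. Bonet (n.d.), extending (Bonet, 2002), therefore uses a metric that keeps beliefs of different support apart. His main result, Theorem 2 of that paper, is a Hölder bound for $J^*$ in this metric.

The contribution of this paper is a simpler proof of that theorem. Its only induction says that sums and minima preserve inequalities, and no distance appears in it. The proof needs no estimate of how Bayesian updating moves beliefs. It also needs none of the policies, trajectories or linear representations on which the known short proofs for POMDPs without preconditions depend.

Section 2 fixes the model and reviews the earlier proofs. Section 3 contains the new proof, Section 4 applies it to grids, and Section 5 concludes.

## 2. Preliminaries

We keep Bonet's model and notation. Inequalities between vectors are coordinatewise.

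### 2.1 Partially Observable Markov Decision Processes

A discounted POMDP consists of:

- (P1) finite sets $S$ of states and $Z$ of observations,
- (P2) for each state $i$, a finite set $U(i)$ of applicable controls, with real costs $g(i,u)$,
- (P3) the probability $p(i,u,j)$ that control $u\in U(i)$ leads from $i$ to $j$,
- (P4) the probability $p(j,u,o)$ of observing $o$ when $u$ has led to $j$, and
- (P5) a discount factor $\alpha\in[0,1)$.

We write $g_{\min}$ and $g_{\max}$ for the least and greatest cost, and $\|g\|$ for the greatest absolute value of a cost.

Let $B$ be the set of probability distributions on $S$. The *support* of $x\in B$ is $\{i: x(i)>0\}$. The set $U(x)$ consists of the controls applicable at every state of the support. It is assumed nonempty, as it must be for $J^*$ to be real-valued.

For $u\in U(x)$, put $g(x,u)=\sum_i x(i)g(i,u)$. The probability $p(x,u,o)$ of observing $o$ and the updated belief $x_u^o\in B$ are determined by Bayes' rule,

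$$p(x,u,o)\,x_u^o(j)\;=\;\sum_i x(i)\,p(i,u,j)\,p(j,u,o),\qquad j\in S. \tag{1}$$

Both sums run over the support of $x$. The belief $x_u^o$ is defined for $o$ in $Z(x,u)=\{o:p(x,u,o)>0\}$. The dynamic programming operator is

$$(TJ)(x)\;=\;\min_{u\in U(x)}\Big\{g(x,u)+\alpha\sum_{o\in Z(x,u)}p(x,u,o)\,J(x_u^o)\Big\}. \tag{2}$$

We use one standard fact about discounted problems, which is also Bonet's starting point (Bertsekas, 1995). The operator $T$ is an $\alpha$-contraction on bounded functions in the supremum norm, and $J^*$ is its unique bounded fixed point. In particular, the iterates $J_0=0$, $J_{k+1}=TJ_k$ converge to $J^*$.

Finally, Bonet's metric is

$$\rho(x,y)\;=\;\begin{cases}\sum_{i}|x(i)-y(i)| & \text{if $x$ and $y$ have the same support,}\\ 2&\text{otherwise.}\end{cases}$$

### 2.2 Proofs Based on Linear Representations

When all the sets $U(i)$ coincide, $J^*$ is known to be Lipschitz in the $L_1$ norm with constant $\|g\|/(1-\alpha)$ (Hsu, Lee, & Rong, 2007; Kara & Yüksel, 2019). The shortest proof we know writes $J^*$ as an infimum of linear functions with bounded coefficients, one for each history-dependent policy. Recent versions appear in (Yoon & Kim, 2026, Theorem 3) and (Caduri Kalif & Indelman, 2026, Lemma 1).

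The last step of that proof is immediate, and the work lies in the representation. One must either identify the fixed point of (2) with the optimal cost of the hidden process under history-dependent policies (Åström, 1965), or construct the linear functions recursively (Smallwood & Sondik, 1973).

With preconditions the global $L_1$ bound is false. The argument can be adapted by setting up a separate representation for each support, and Chanel and Teichteil-Königsbuch (2013) use representations of this kind in a related model. Thus a Lipschitz bound in $\rho$ is to be expected. What we offer is a proof that dispenses with the representation.

### 2.3 Proofs Based on Estimates for the Update

Bonet's proof, the only one we know that is written for his model, carries a modulus of continuity through the iterates $J_k$. It first estimates the effect of prediction, observation and normalization on $\rho$. Normalization costs a factor $2/\min\{p(x,u,o),p(y,u,o)\}$, which is then absorbed by a Hölder exponent and a concavity bound over the observations.

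For POMDPs without preconditions, Renault and Venel (2012) avoid this loss by attaching weights to beliefs. They show that updating is nonexpansive when tested against functions that satisfy $af(x)-bf(y)\le\|ax-by\|_1$ for all $a,b\ge0$. Their estimate can also be made the step of a short induction on each support. The weights cancel the normalizing constant, as in the familiar homogeneous form of Bellman's equation (see Krishnamurthy, 2017).

We borrow the weights but drop the norm. Deducing a metric bound from monotonicity is an old idea, found in Blackwell's (1965) conditions for a contraction and, for $L_1$, in the lemma of Crandall and Tartar (1980). The overlap of two distributions is the usual device of maximal coupling. We have not seen these ideas combined to bound the optimal cost of a POMDP.

## 3. Mathematical Results

If a belief $x$ contains a fraction $\lambda$ of another belief $z$, and costs are nonnegative, then $x$ should cost at least $\lambda$ times as much as $z$. The following lemma states this together with its mirror image.

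**Lemma 1** *Let $x,z\in B$ have the same support, and let $\lambda>0$ satisfy $\lambda z\le x$.*

*(i) If all costs are nonnegative, then $\lambda J^*(z)\le J^*(x)$.*

*(ii) If all costs are nonpositive, then $\lambda J^*(z)\ge J^*(x)$.*

*Proof:* We prove the claims for $J_k$, for all such $x,z,\lambda$ at once, and let $k\to\infty$. They are trivial for $J_0=0$. Assume them for $J_k$.

Since the supports agree, $U(z)=U(x)$. Fix $u$ in this set. Whether the right side of (1) is positive depends on the belief only through its support. So $Z(z,u)=Z(x,u)$, and for each $o$ in this set, $z_u^o$ and $x_u^o$ have the same support. Moreover, (1) and $\lambda z\le x$ give

$$\lambda\,p(z,u,o)\,z_u^o\;\le\;p(x,u,o)\,x_u^o .$$

The induction hypothesis therefore applies to $x_u^o$ and $z_u^o$ with weight $\lambda p(z,u,o)/p(x,u,o)$. In case (i) we have

$$\lambda\,g(z,u)\le g(x,u)\qquad\text{and}\qquad \lambda\,p(z,u,o)\,J_k(z_u^o)\le p(x,u,o)\,J_k(x_u^o).$$

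Summing and minimizing as in (2) gives $\lambda J_{k+1}(z)\le J_{k+1}(x)$. In case (ii) these last three inequalities are reversed. $\square$

**Theorem 2** *Let $C=(g_{\max}-g_{\min})/(1-\alpha)$. For all $x,y\in B$,*

$$|J^*(x)-J^*(y)|\;\le\;\frac{C}{2}\,\rho(x,y)\;\le\;\frac{\|g\|}{1-\alpha}\,\rho(x,y).$$

*Proof:* Subtracting a constant $c$ from every cost subtracts $c/(1-\alpha)$ from the fixed point of (2). Hence

$$J^+=J^*-\frac{g_{\min}}{1-\alpha}\qquad\text{and}\qquad J^-=J^*-\frac{g_{\max}}{1-\alpha}$$

are the optimal cost functions for the costs $g-g_{\min}\ge0$ and $g-g_{\max}\le0$. Note that $J^+-J^-=C$.

Let $x$ and $y$ have the same support. Write their overlap $\min\{x,y\}$ as $\lambda z$ with $\lambda>0$ and $z\in B$. Then $z$ has that support too, and $\rho(x,y)=2(1-\lambda)$ because $|a-b|=a+b-2\min\{a,b\}$. Since $\lambda z\le x$ and $\lambda z\le y$, Lemma 1 gives

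$$J^*(x)-J^*(y)\;=\;C+J^-(x)-J^+(y)\;\le\;C+\lambda J^-(z)-\lambda J^+(z)\;=\;(1-\lambda)\,C\;=\;\frac C2\,\rho(x,y).$$

If the supports differ, then $J^-\le0\le J^+$ bounds the same difference by $C=\frac C2\rho(x,y)$. To finish, exchange $x$ and $y$, and note that $g_{\max}-g_{\min}\le2\|g\|$. $\square$

Bonet's theorem follows with its original hypotheses and constant.

**Corollary 3 (Bonet, n.d., Theorem 2)** *The function $J^*$ is uniformly continuous on $(B,\rho)$. If $\gamma<1$ and $\epsilon>0$ satisfy $\xi+\alpha(2\xi|Z|)^\gamma-\xi^\gamma\le0$ for all $0\le\xi\le\epsilon$, then*

$$|J^*(x)-J^*(y)|\;\le\;\frac{\|g\|}{1-\alpha}\,\rho(x,y)^\gamma\qquad\text{whenever }\rho(x,y)\le\epsilon .$$

*Proof:* Taking $\xi=\rho(x,y)$ in the hypothesis gives $\rho(x,y)\le\rho(x,y)^\gamma$. Both claims now follow from Theorem 2. $\square$

*Remarks:* Bonet's Corollary 3 gives a Lipschitz bound for $\alpha<1/2$, with an extra factor $1/(1-2\alpha)$. Theorem 2 removes both the restriction and the factor. The next example shows that the constant $C/2$ cannot be lowered and that supports cannot be ignored. Its second half is a variant of an example of Bonet's.

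**Example:** Take two states, one observation, and one control that leaves the state unchanged and costs $0$ in state 1 and $1$ in state 2. Then $J^*(x)=x(2)/(1-\alpha)$, so $|J^*(x)-J^*(y)|=\frac C2\rho(x,y)$ for all $x,y$ of full support.

Now add a free control that is applicable only in state 2 and leaves it unchanged. The value at $(0,1)$ drops to $0$ and all other values stay the same. Thus $J^*$ is discontinuous in the $L_1$ norm. $\square$

## 4. An Error Bound for the Grid-Based Algorithm

Let $G\subseteq B$ be finite, and let $\eta:B\to G$ satisfy $\rho(x,\eta(x))\le\epsilon$ for all $x$. Bonet's algorithm starts from $\tilde J_0=0$ on $G$ and takes $\tilde J_{k+1}$ to be the restriction of $T(\tilde J_k\circ\eta)$ to $G$. With Theorem 2, his error analysis gives $\epsilon$ in place of $\epsilon^\gamma$.

**Corollary 4** *For every $k\ge0$, in the supremum norm,*

$$\|J^*-\tilde J_k\circ\eta\|\;\le\;\frac{\|g\|\,\epsilon}{(1-\alpha)^2}+\frac{\alpha^k\|g\|}{1-\alpha}.$$

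*Proof:* Call the left side $e_k$. Since $J^*=TJ^*$, for each $x\in B$ we have

$$|J^*(x)-\tilde J_{k+1}(\eta(x))|\;\le\;|J^*(x)-J^*(\eta(x))|+\|TJ^*-T(\tilde J_k\circ\eta)\|.$$

Theorem 2 and the contraction property give $e_{k+1}\le\|g\|\epsilon/(1-\alpha)+\alpha e_k$. Iterate from $e_0=\|J^*\|\le\|g\|/(1-\alpha)$. $\square$

In Bonet's numerical illustration, $\alpha=0.95$, $|Z|=8$, $\gamma=0.01$ and $\epsilon=0.02$. There the factor $\epsilon^\gamma\approx0.96$ is replaced by $0.02$.

## 5. Conclusions

The continuity of the optimal cost follows from two features of Bellman's equation. Before normalization, Bayes' rule preserves the order between vectors, and a constant added to the costs adds a constant to the solution. Preconditions cause no difficulty because two beliefs with the same support share it with their overlap.

Bonet asks for an improved modulus of continuity. Theorem 2 and the example give the best Lipschitz constant that depends only on the discount factor and the range of the costs. Error bounds for his undiscounted shortest-path algorithm are not addressed here, since shifting the costs requires $\alpha<1$.

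## References

Åström, K. J. (1965). Optimal control of Markov processes with incomplete state information. *J. Math. Anal. Appl.*, *10*, 174–205.

Bertsekas, D. (1995). *Dynamic Programming and Optimal Control* (2 vols.). Athena Scientific.

Blackwell, D. (1965). Discounted dynamic programming. *Ann. Math. Statist.*, *36*, 226–235.

Bonet, B. (2002). An $\epsilon$-optimal grid-based algorithm for Partially Observable Markov Decision Processes. In *Proc. 19th International Conf. on Machine Learning*, pp. 51–58.

Bonet, B. (n.d.). New grid-based algorithms for Partially Observable Markov Decision Processes: Theory and practice. Manuscript, University of California, Los Angeles.

Caduri Kalif, E., & Indelman, V. (2026). Online planning for continuous robust POMDPs with formal guarantees. arXiv:2612.05173.

Chanel, C. P. C., & Teichteil-Königsbuch, F. (2013). Properly acting under partial observability with action feasibility constraints. In *Proc. ECML PKDD*.

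Crandall, M. G., & Tartar, L. (1980). Some relations between nonexpansive and order preserving mappings. *Proc. Amer. Math. Soc.*, *78*, 385–390.

Hsu, D., Lee, W. S., & Rong, N. (2007). What makes some POMDP problems easy to approximate? In *Advances in Neural Information Processing Systems 20*, pp. 689–696.

Kara, A. D., & Yüksel, S. (2019). Robustness to incorrect priors in partially observed stochastic control. *SIAM J. Control Optim.*, *57*. arXiv:1803.05103.

Krishnamurthy, V. (2017). POMDP structural results for controlled sensing. arXiv:1701.00179.

Renault, J., & Venel, X. (2012). A distance for probability spaces, and long-term values in Markov Decision Processes and Repeated Games. arXiv:1202.6259.

Smallwood, R., & Sondik, E. (1973). The optimal control of partially observable Markov processes over a finite horizon. *Operations Research*, *21*, 1071–1088.

Yoon, H.-J., & Kim, H. (2026). Finite reliability representations: Noise-calibrated belief-space covers for reliable decision-making. arXiv:2607.04019.
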